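\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\wt}{\mathbf w}
\newcommand{\vt}{\mathbf v}
\newcommand{\ut}{\mathbf u}
\newcommand{\zt}{\mathbf z}
\newcommand{\Jac}{\mathbf J}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
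\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}

\title{The Stability Threshold of Symplectic Gradient Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can circle an equilibrium forever when several losses interact. Symplectic Gradient Adjustment (SGA) damps the rotation by adding a correction of strength $\lambda$. It is known to converge locally to stable fixed points when $\lambda\kappa<4$, where $\kappa$ is the spread of the eigenvalues of the symmetric part of the game Jacobian. In this paper, we determine exactly how strong the correction can be.

The central result is a closed-form condition, in terms of the antisymmetric part of the Jacobian and the extreme eigenvalues of the symmetric part, that is necessary and sufficient for SGA to converge locally in every game with these data. It comes with an explicit learning rate and convergence rate. As a consequence, the constant $4$ can be replaced by $c_\star=16.8275\ldots$, the real root of $c^3-20c^2+56c-44$, and by nothing larger, even in convex-concave zero-sum games with four parameters. The admissible range grows by an unbounded factor when the symmetric part is well conditioned or the antisymmetric part is small. With at most three parameters, every $\lambda>0$ is admissible.
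\end{abstract}

\section{Introduction}

Many learning systems, generative adversarial networks among them, are built from modules that descend on different losses. Their joint dynamics contain a rotational part that has no counterpart in optimization. Symplectic gradient adjustment \citep{balduzzi18,letcher19} extracts that part from the Jacobian and uses it to steer towards equilibria. The user chooses the strength $\lambda$ of the adjustment. Too little leaves the rotation almost undamped. Too much can destabilize a game that plain gradient descent would have solved, see example~\ref{eg:17}. This paper locates the point at which that first happens.

\subsection{Background and problem description}

Let $\Jac=\bS+\bA$ be the Jacobian of a game at a stable fixed point, split into its symmetric and antisymmetric parts. Let $\smin\ge0$ and $\smax$ be the extreme eigenvalues of $\bS$, and let $\kappa=\smax-\smin$ be its additive condition number. The main convergence result of \citet[Theorem~10]{letcher19} states that SGA converges locally if
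\[
0<\lambda<4/\kappa
\]
and the learning rate is small enough.

Three questions remain. Firstly, where does convergence really end? Secondly, how does the answer depend on $\bA$, which drives the adjustment but is absent from the bound? Finally, how small must the learning rate be, and how fast is the resulting convergence? We answer the first two exactly and give explicit bounds for the third.

\subsection{Outline and summary of main contributions}

\paragraph{The exact threshold.}
Section~\ref{s:local} reduces the problem to linear algebra and explains why the existing arguments stop at $4/\kappa$. Section~\ref{s:threshold} defines a threshold $\Lambda(\bA;\smin,\smax)$ by an explicit inequality on pairs of singular values of $\bA$. Theorem~\ref{t:converge} proves convergence for $\lambda<\Lambda$, with a learning rate and a convergence rate that do not depend on the dimension. Theorem~\ref{t:diverge} constructs, for every $\lambda\ge\Lambda$, a game with the same $\bA$, $\smin$ and $\smax$ on which SGA diverges at every learning rate. No guarantee based on these three quantities can therefore cover a larger range.

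\paragraph{Sharp constants.}
Section~\ref{s:constants} computes the worst case over $\bA$ and extracts simple rules. By corollary~\ref{c:rules}, each of the conditions
\[
\lambda\kappa<c_\star=16.8275\ldots,\qquad
\lambda\kappa^4\le256\,\smin^3,\qquad
\lambda^5\smax\|\bA\|^4\le27
\]
suffices for local convergence, and none of the three constants can be increased. The corollary also describes when no restriction on $\lambda$ is needed.

\subsection{Related work}

SGA and the bound $4/\kappa$ go back to \citet{balduzzi18}, and the local convergence theorem is due to \citet{letcher19}. \citet{gemp18} found the adjustment independently under the name crossing-the-curl. They observed that it can turn a strongly monotone field into a saddle, so the possibility of failure was known. Our contribution is its exact onset.

The closest later work is \citet{vater25}, who use monotonicity and cocoercivity of the adjusted field to obtain explicit parameter bounds for SGA and a low-rank variant. \citet{foglia26} extend the variant to many players. These analyses give contraction in the Euclidean norm, which is stronger than convergence but can fail as soon as $\lambda\kappa>4$, see example~\ref{eg:four}. \citet{zhang24} studies a two-timescale form of SGA on manifolds, in the regime of large timescale ratio.

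In two-player zero-sum games, SGA has the same update direction as LookAhead \citep{sos19} and linearized competitive gradient descent \citep{schafer19}. Our results apply to both when the interaction parameter is decoupled from the learning rate. Spectral rates for other gradient methods in games are given by \citet{azizian20}, and we follow them in bounding rates through the real parts and moduli of eigenvalues.

The proofs borrow two ideas from robust control. One is to establish stability by excluding imaginary eigenvalues along a homotopy. The other is to encode the symmetry of an unknown matrix by a real multiplier, as in the theory of structured singular values \citep{fan91,karow11}. That theory leads to an optimization problem at each point of the imaginary axis. The new step is to solve these problems for SGA in closed form, over the whole axis and then over all $\bA$.

\paragraph{Notation.}
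We write $\|\cdot\|$ for the Euclidean and operator norms, $\vt^\dagger$ for the conjugate transpose, and $\preceq$ for the semidefinite order.

\section{The Local Structure of SGA}
\label{s:local}

We adopt the setting of \citet{letcher19}. A differentiable game has parameters $\wt=(\wt_1,\dots,\wt_n)\in\R^d$ and $C^2$ losses $\ell_1,\dots,\ell_n$, with player $i$ in control of $\wt_i$. Its simultaneous gradient is $\bxi=(\nabla_{\wt_1}\ell_1,\dots,\nabla_{\wt_n}\ell_n)$. The Jacobian $\Jac$ of $\bxi$ has symmetric part $\bS$ and antisymmetric part $\bA$. SGA with learning rate $\alpha>0$ iterates the map
\[
F(\wt)=\wt-\alpha\,\bxi_\lambda(\wt),\qquad \bxi_\lambda=\bxi+\lambda\bA^\intercal\bxi .
\]

\begin{defn}[stable fixed point]
A point $\wt^*$ is a \textbf{fixed point} if $\bxi(\wt^*)=0$. It is \textbf{stable} if, in addition, $\bS(\wt^*)\succeq0$ and $\Jac(\wt^*)$ is invertible.
\end{defn}

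\subsection{Linearization}

From now on all matrices are evaluated at the fixed point. Set
\[
\bM=(\bI-\lambda\bA)(\bS+\bA).
\]
The following facts are standard. The first is Ostrowski's theorem \citep[10.1.3]{ortega70}.

\begin{lem}\label{l:linear}
Let $\wt^*$ be a fixed point.
\begin{enumerate}[i)]
\item If $\bI-\alpha\bM$ has spectral radius less than $r<1$, then $\|F^k(\wt)-\wt^*\|=O(r^k)$ for all $\wt$ near $\wt^*$.
\item If all eigenvalues of $\bM$ have negative real part then, for every $\alpha>0$, the point $\wt^*$ is repelling: it has a neighborhood that contains no complete forward orbit other than its own.
\item If the losses are quadratic and $\bM$ has an eigenvalue $\mu\ne0$ with $\re\mu\le0$, then for every $\alpha>0$ we have $\|F^k(\wt)\|\to\infty$ for almost every $\wt$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\bA(\cdot)$ is continuous and $\bxi(\wt^*)=0$, we have
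$F(\wt)-\wt^*=(\bI-\alpha\bM)(\wt-\wt^*)+o(\|\wt-\wt^*\|)$.
For the first claim, use a norm in which $\bI-\alpha\bM$ has operator norm less than $r$. For the second, use a norm in which its inverse is a strict contraction. For the third, the error term vanishes. If $\zt^\dagger\bM=\mu\zt^\dagger$ with $\zt\neq0$, then each step multiplies $\zt^\dagger(\wt-\wt^*)$ by $1-\alpha\mu$, which has modulus greater than one.
\end{proof}

\subsection{Two Examples}

The proof of the bound $4/\kappa$ shows that $\cH=\frac12\|\bxi\|^2$ decreases along the adjusted dynamics. Monotonicity arguments show that the distance to $\wt^*$ decreases. Neither property holds in general beyond $4/\kappa$.

\begin{eg}[Euclidean arguments stop at $4/\kappa$]\label{eg:four}
Let $\ell_1=-\ell_2=\frac\kappa2w_1^2+aw_1w_2$ with $a\neq0$. Then
\begin{align*}
\langle\bxi_\lambda,\nabla\cH\rangle&=\kappa\xi_1^2-\lambda a\kappa\,\xi_1\xi_2+\lambda a^2\|\bxi\|^2,\\
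\langle\bxi_\lambda,\wt\rangle&=\kappa w_1^2+\lambda a\kappa\,w_1w_2+\lambda a^2\|\wt\|^2 .
\end{align*}
Both forms are indefinite when $\kappa(\lambda\kappa-4)>4\lambda a^2$. For any $\lambda>4/\kappa$ this happens at small $a$. Nevertheless, $\bM$ has positive trace and determinant, so SGA converges for every $\lambda>0$ when $\alpha$ is small.
\end{eg}

One might now hope that SGA always converges. It does not.

\begin{eg}[SGA can diverge from a stable fixed point]\label{eg:17}
For $\wt_1,\wt_2\in\R^2$ let
\[
\ell_1=-\ell_2=\tfrac12\wt_1^\intercal\bH\wt_1-\wt_1^\intercal\bD\wt_2-\tfrac12\wt_2^\intercal\bH\wt_2,
\]
where
\[
\bH=\frac15\begin{pmatrix}33&\sqrt{1716}\\ \sqrt{1716}&52\end{pmatrix}
\quad\text{and}\quad
\bD=\begin{pmatrix}-1&0\\0&4\end{pmatrix}.
\]
Under the identification $\wt\mapsto\wt_1+i\wt_2$, the Jacobian acts as $\bH+i\bD$, which has determinant $4+16i$. The eigenvalues of $\bH$ are $0$ and $17$, so the origin is stable with $\kappa=17$.

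For $\lambda=1$, the matrix $(\bI-i\bD)(\bH+i\bD)$ has trace $34-32i$ and determinant $68+68i$. Its eigenvalues are thus $34-34i$ and $2i$. By lemma~\ref{l:linear}, SGA diverges at every learning rate. In contrast, both eigenvalues of $\bH+i\bD$ have positive real part, since no eigenvector of $\bD$ lies in $\ker\bH$. Unadjusted gradient descent therefore converges for small $\alpha$.
\end{eg}

The second game rotates at two different speeds, and $\bS$ couples them. We show next that two speeds are always enough to realize the worst case.

\section{The Exact Threshold}
\label{s:threshold}

Fix a real antisymmetric matrix $\bA$ and bounds $0\le m\le L$ on the spectrum of $\bS$. The \textbf{frequencies} of $\bA$ are its distinct nonzero singular values. The nonzero eigenvalues of $\bA$ are $\pm ix$, where $x$ runs over the frequencies.

\subsection{Pairs of Frequencies}

\begin{defn}[stability threshold]
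For $0<x<y$ and $P\ge0$, write $e=y-x$ and $p=xy$, and set
\begin{gather*}
U=(1+x^2)(1+y^2)(P+p),\qquad V=(1+p)(1+e^2+p)(P+p+e^2p),\\
\Psi(x,y,P)=\frac{1+(x+y)^2+P}{p}+\frac{2\big(U+\sqrt{UV}\big)}{e^2p^2}.
\end{gather*}
Let $\Gamma_\lambda$ be the minimum of $\Psi(\lambda x,\lambda y,\lambda^2mL)$ over pairs of frequencies $x<y$ of $\bA$, with $\Gamma_\lambda=\infty$ if there is no pair. The \textbf{stability threshold} is
\[
\Lambda(\bA;m,L)=\sup\{\lambda>0:\lambda(m+L)<\Gamma_\lambda\}.
\]
\end{defn}

Note that $\Psi>(x+y)^2/p>4$.

\begin{lem}\label{l:interval}
We have $\Lambda>0$, and $\lambda(m+L)<\Gamma_\lambda$ iff $\lambda<\Lambda$. Moreover, $\Lambda=\infty$ iff
\begin{equation}\label{e:always}
(L-m)^2(y-x)^2\le4xy\,(mL+x^2-xy+y^2)\quad\text{for all frequencies }x<y .
\end{equation}
\end{lem}

\begin{proof}
Fix a pair, let $P=mL$, and consider $\psi(\lambda)=\Psi(\lambda x,\lambda y,\lambda^2P)/\lambda$. Its first term decreases strictly from $\infty$ to $0$. In its second term, $U$ and $V$ are polynomials in $\lambda$ with nonnegative coefficients and leading terms $p^2(P+p)\lambda^6$ and $e^2p^2(e^2+p)\lambda^8$. The denominator is $e^2p^2\lambda^7$, so the second term is nonincreasing. Hence $\psi$ decreases continuously and strictly from $\infty$ to $\frac2e\sqrt{(P+p)(e^2+p)}$. This gives the first two claims. The inequality $m+L<\psi(\lambda)$ holds for all $\lambda$ iff $(m+L)^2e^2\le4(P+p)(e^2+p)$, which rearranges to \eqref{e:always}.
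\end{proof}

The function $\Psi$ arises from two polynomials. Given $\omega>0$, $P\ge0$ and $C\geq 0$, define
\begin{equation}\label{e:fh}
h(a)=\omega-a-a^3,\qquad f_C(a)=(\omega-a)^2+a^4+P(1+a^2)+C\omega a .
\end{equation}
When we test whether $i\omega$ is an eigenvalue of $\bM$, the polynomial $h$ will express the symmetry of $\bS$, and $f_C$ the bounds on its spectrum. Observe that $f_0>0$ on $\R$. For $x,y>0$ let
\[
\Delta_C(\omega)=\frac{f_C(y)h(-x)-f_C(-x)h(y)}{x+y}.
\]

\begin{lem}[two-frequency lemma]\label{l:pair}
Let $x,y>0$, $e=y-x$ and $p=xy$. Then
\begin{equation}\label{e:delta}
\Delta_C(\omega)=\Delta_0(\omega)-C\omega(ep-\omega).
\end{equation}
If $x<y$, then $h(y)<0<h(-x)$ for all $\omega\in(0,ep)$. On that interval, the continuous function
\[
R(\omega)=\frac{\Delta_0(\omega)}{\omega(ep-\omega)}
\]
has minimum $\Psi(x,y,P)$ and tends to $\infty$ as $\omega\to0$.
\end{lem}

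\begin{proof}
Let $K=1+e^2+p$. Both $a=-x$ and $a=y$ satisfy $a^2=ea+p$. At these two points, therefore,
\begin{align*}
h(a)&=(\omega-ep)-Ka,\\
f_C(a)&=\big[\omega^2+P(1+p)+pK\big]+\big[(C-2)\omega+e(P+K+p)\big]a .
\end{align*}
Using $K(1+p)-e^2p=(1+x^2)(1+y^2)$, we obtain
\begin{align*}
\Delta_C&=(\omega-ep)\big[(C-2)\omega+e(P+K+p)\big]+K\big[\omega^2+P(1+p)+pK\big]\\
&=(K-2)\omega^2+e(K+3p+P)\omega+U-C\omega(ep-\omega),
\end{align*}
which proves \eqref{e:delta}.

Now let $x<y$. The signs of $h$ follow from $0<\omega<ep<y^3$. Substitute $\omega=ep\,\theta/(1+\theta)$ with $\theta\in(0,\infty)$. Since
\[
(K-2)e^2p^2+e^2p(K+3p+P)+U=K(1+p)(P+p+e^2p)=V,
\]
the substitution gives
\[
R=\frac{K+3p+P}{p}+\frac{2U+U/\theta+V\theta}{e^2p^2}.
\]
Finally, $K+3p=1+(x+y)^2$, and the minimum of $U/\theta+V\theta$ is $2\sqrt{UV}$.
\end{proof}

The next lemma combines the information from all pairs into a single multiplier.

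\begin{lem}[multiplier lemma]\label{l:multiplier}
Suppose $0\le C\le\Psi(x,y,P)$ for all frequencies $x<y$ of $\bA$. For every $\omega>0$ there is a $t\in[0,C\|\bA\|]$ such that $f_C(a)+th(a)\ge0$ whenever $ia$ is an eigenvalue of $\bA$.
\end{lem}

\begin{proof}
Let $t$ be the largest of $0$ and the numbers $-f_C(-x)/h(-x)$, where $x$ runs over the frequencies. Since $-f_C(-x)\le C\omega x$ and $h(-x)\ge\omega$, we have $t\le C\|\bA\|$. The inequality holds for $a<0$ by the choice of $t$. For $a\ge0$ we have $f_C(a)>0$, so it also holds if $t=0$ or $h(a)\ge0$.

In the remaining case, $a=y$ is a frequency with $h(y)<0$, and $t=-f_C(-x)/h(-x)$ for some frequency $x$. Then $f_C(y)+th(y)$ is a positive multiple of $\Delta_C(\omega)$. If $\omega\ge ep$, then $\Delta_C\ge\Delta_0$ by \eqref{e:delta}, and $\Delta_0>0$ because $f_0>0$ and $h(y)<0<h(-x)$. If $\omega<ep$, then $x<y$ and $\Delta_C=\omega(ep-\omega)(R(\omega)-C)\ge0$ by lemma~\ref{l:pair}.
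\end{proof}

\subsection{Convergence}

\begin{thm}[convergence below the threshold]\label{t:converge}
Let $\wt^*$ be a stable fixed point with $m\bI\preceq\bS\preceq L\bI$, where $m\geq0$, and let $0<\lambda<\Lambda(\bA;m,L)$. Let $\gamma>0$ be the smallest singular value of $\Jac$, and define the positive numbers
\[
\beta=\frac{1-\lambda(m+L)/\Gamma_\lambda}{1+\lambda\|\bA\|/2},\qquad
\nu=\beta\max\Big\{m,\frac{\lambda\gamma^2}{2+\lambda L}\Big\},\qquad
\alpha_0=\frac{\beta\lambda}{(2+\lambda L)(1+\lambda^2\|\bA\|^2)} .
\]
Then every eigenvalue of $\bM$ has real part at least $\nu$. For $0<\alpha\le\alpha_0$, the spectral radius of $\bI-\alpha\bM$ is at most $\sqrt{1-\alpha\nu}$, and SGA converges locally and linearly to $\wt^*$.
\end{thm}

\begin{proof}
Since $\lambda\bM=(\bI-\lambda\bA)(\lambda\bS+\lambda\bA)$, we may multiply $\bS,\bA,m,L$ by $\lambda$, divide $\alpha$ by $\lambda$, and assume $\lambda=1$. Put $T=m+L$ and $P=mL$, so that $T<\Gamma_1$.

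Let $\bM\vt=\mu\vt$ with $\|\vt\|=1$ and $\mu=\rho+i\omega$. As $\bM$ is real, we may take $\omega\ge0$. The first three steps assume $\rho\ge0$, and the fourth removes the assumption.

\emph{Step 1: expanding the eigenvector.}
Decompose $\vt=\sum_a\vt_a$ orthogonally, with $\bA\vt_a=ia\vt_a$. Set $q_a=\|\vt_a\|^2/(1+a^2)$, so that $\sum q_a(1+a^2)=1$. The eigenvalue equation says that $\bS\vt=\sum g(a)\vt_a$, where
\begin{equation}\label{e:g}
g(a)=\frac{\mu}{1-ia}-ia=\frac{\rho-a^2+i(\omega-a)}{1-ia}=\frac{\rho-\omega a+i(h(a)+\rho a)}{1+a^2}.
\end{equation}
The number $b=\vt^\dagger\bS\vt$ is real and at least $m$. Hence
\begin{equation}\label{e:moments}
\begin{gathered}
b=\sum q_a(\rho-\omega a),\qquad 0=\sum q_a\big(h(a)+\rho a\big),\\
\|\bS\vt\|^2=\sum q_a\big((\rho-a^2)^2+(\omega-a)^2\big).
\end{gathered}
\end{equation}
Moreover, $(\bS-m\bI)(\bS-L\bI)\preceq0$ gives $\|\bS\vt\|^2+P\le Tb$.

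\emph{Step 2: $\rho\ge\beta b$.}
If $\omega=0$, then $b=\rho\sum q_a\le\rho$, and the claim follows from $\beta\le1$. If $\omega>0$, choose a finite $C$ with $\max\{T,2\}<C\le\Gamma_1$ and take $t$ from lemma~\ref{l:multiplier}. By \eqref{e:moments},
\begin{align*}
0\le\sum q_a\big(f_C(a)+th(a)\big)
&=\|\bS\vt\|^2+P-Cb+\rho\sum q_a\big(C+2a^2-ta-\rho\big)\\
&\le-(C-T)b+\rho\,C\big(1+\|\bA\|/2\big).
\end{align*}
The last line uses $C+2a^2\le C(1+a^2)$, $|a|\le(1+a^2)/2$ and $t\le C\|\bA\|$. Divide by $C$ and let $C\to\Gamma_1$.

\emph{Step 3: $\rho\ge\nu$.}
By antisymmetry, $\mu=\vt^\dagger\Jac\vt+(\bA\vt)^\dagger\Jac\vt$. Taking real parts and using $\Jac-\bA=\bS$ gives
\[
2\rho=2b+\|\bA\vt\|^2+\|\Jac\vt\|^2-\|\bS\vt\|^2 .
\]
Since $\|\bS\vt\|^2\le Lb$, step 2 yields
\begin{equation}\label{e:Jv}
\gamma^2\le\|\Jac\vt\|^2\le2\rho+Lb\le\frac{2+L}{\beta}\,\rho .
\end{equation}
Together with $\rho\ge\beta m$, this proves $\rho\ge\nu>0$. In particular, $\bM$ has no eigenvalue on the imaginary axis.

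\emph{Step 4: no eigenvalue has $\rho<0$.}
For $\tau\in[0,1]$ let $\bS_\tau=(1-\tau)L\bI+\tau\bS$, whose spectrum lies in $[m,L]$. The matrix $\bS_\tau+\bA$ is invertible, because $\bS_\tau$ is either positive definite or equal to $\bS$. By steps 1--3, no eigenvalue of $(\bI-\bA)(\bS_\tau+\bA)$ meets the imaginary axis. At $\tau=0$ the eigenvalues are $(1-ia)(L+ia)$, with real part $L+a^2\ge0$. By continuity, all eigenvalues lie in the open right half-plane at $\tau=1$.

\emph{Step 5: the learning rate.}
By \eqref{e:Jv},
\[
|\mu|^2=\|(\bI-\bA)\Jac\vt\|^2\le(1+\|\bA\|^2)\|\Jac\vt\|^2\le\rho/\alpha_0 .
\]
For $\alpha\le\alpha_0$ it follows that $|1-\alpha\mu|^2=1-2\alpha\rho+\alpha^2|\mu|^2\le1-\alpha\nu$. Lemma~\ref{l:linear} completes the proof.
\end{proof}

For quadratic losses $F$ is affine, so the convergence is global.

\subsection{Divergence}

We now reverse the argument, building $\bS$ from a prescribed eigenvector.

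\begin{thm}[divergence from the threshold onwards]\label{t:diverge}
Let $\bA$ be antisymmetric, $0\le m\le L$, and $\Lambda(\bA;m,L)\le\lambda<\infty$. There is a quadratic game with a stable fixed point, antisymmetric part $\bA$, $\smin=m$ and $\smax=L$, on which SGA diverges for every $\alpha>0$ from almost every initial point.

If $\lambda>\Lambda$, then $\bM$ can be made to have an eigenvalue with negative real part. If $\bA=\left(\begin{smallmatrix}0&\bB\\-\bB^\intercal&0\end{smallmatrix}\right)$, then the game can be taken to be two-player, zero-sum and convex-concave.
\end{thm}

\begin{proof}
Rescale to $\lambda=1$ and put $T=m+L$, $P=mL$. By lemma~\ref{l:interval} there are frequencies $x<y$ with $T\ge\Psi(x,y,P)$. If $\lambda>\Lambda$, the strict monotonicity in its proof lets us take the inequality to be strict. In either case $L>0$. Let $\bD=\diag(-x,y)$.

\emph{Step 1: the eigenvector.}
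For $\epsilon\ge0$ and $\omega\in(0,ep)$, let $\mu=-\epsilon+i\omega$ and $\bG=\diag(g(-x),g(y))$, with $g$ as in \eqref{e:g}. Lemma~\ref{l:pair} gives $\im g(y)<0<\im g(-x)$. There is thus a unique unit vector $\vt\in\R^2$ with positive entries for which $b=\vt^\dagger\bG\vt$ is real. It depends continuously on $(\epsilon,\omega)$, as does
\[
E(\epsilon,\omega)=\|\bG\vt\|^2-Tb+P .
\]
At $\epsilon=0$, the weights $q_1=v_1^2/(1+x^2)$ and $q_2=v_2^2/(1+y^2)$ are proportional to $-h(y)$ and $h(-x)$. Therefore $E(0,\omega)=q_1f_T(-x)+q_2f_T(y)$ has the sign of $\Delta_T(\omega)$, which is the sign of $R(\omega)-T$.

By lemma~\ref{l:pair}, $E(0,\cdot)$ has a zero. If $T>\Psi$, it takes both signs, so $E(\epsilon,\cdot)$ also has a zero for small $\epsilon>0$. Fix $(\epsilon,\omega)$ with $E=0$, taking $\epsilon>0$ in the latter case.

\emph{Step 2: a two-dimensional block.}
Write $\bG\vt=b\vt+r\ut$, where $\ut\in\mathbb C^2$ is a unit vector orthogonal to $\vt$ and $r\ge0$. Let $\bH$ be the Hermitian operator whose matrix in the basis $(\vt,\ut)$ is
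\[
\begin{pmatrix}b&r\\r&T-b\end{pmatrix}.
\]
Its trace is $T$ and its determinant is $Tb-\|\bG\vt\|^2=P$, so its eigenvalues are $m$ and $L$. The identity $\bH\vt=\bG\vt$ says that $\mu$ is an eigenvalue of $(\bI-i\bD)(\bH+i\bD)$. Conjugating by a diagonal unitary matrix makes $\bH$ real in the standard basis, without changing $\bD$ or either spectrum.

The matrix $\bH+i\bD$ is invertible. Indeed, a vector $\zt$ in its kernel satisfies $\zt^\dagger\bH\zt=0$, hence $\bH\zt=0$, hence $\bD\zt=0$.

\emph{Step 3: the game.}
In a suitable orthonormal basis of $\R^d$ we can write $\bA$, and define $\bS$, as
\[
\bA=\begin{pmatrix}0&-\bD\\\bD&0\end{pmatrix}\oplus\bA',\qquad
\bS=\begin{pmatrix}\bH&0\\0&\bH\end{pmatrix}\oplus L\bI .
\]
The first block of $\Jac=\bS+\bA$ is the real form of $\bH+i\bD$, and the second has positive definite symmetric part. So $\Jac$ is invertible and $\mu$ is an eigenvalue of $\bM$. In the original coordinates, the $d$-player game $\ell_i=w_i(\Jac\wt)_i-\frac12J_{ii}w_i^2$ has $\bxi=\Jac\wt$. Divergence follows from lemma~\ref{l:linear}.

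If $\bA$ has the stated block form, take the basis from a singular value decomposition of $\bB$, changing signs as needed. Then $\bS=\diag(\bS_1,\bS_2)$ respects the two blocks, and $\Jac$ is the Jacobian of the game
\[
\ell_1=-\ell_2=\tfrac12\wt_1^\intercal\bS_1\wt_1+\wt_1^\intercal\bB\wt_2-\tfrac12\wt_2^\intercal\bS_2\wt_2 .\qedhere
\]
\end{proof}

\subsection{Avoiding Unstable Fixed Points}

\citet{letcher19} show that repulsion from an unstable fixed point may require a negative adjustment. The same threshold governs how large it can be.

\begin{cor}
Let $\wt^*$ be a fixed point with $\Jac$ invertible and $m\bI\preceq-\bS\preceq L\bI$, where $m\ge0$. If $0<\lambda<\Lambda(\bA;m,L)$, then $\wt^*$ is repelling for SGA with parameter $-\lambda$, at every learning rate.
\end{cor}

\begin{proof}
Negating all losses makes $\wt^*$ stable and preserves the frequencies. By theorem~\ref{t:converge}, all eigenvalues of $-(\bI+\lambda\bA)(\bS+\bA)$ have positive real part. Apply lemma~\ref{l:linear}.
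\end{proof}

\section{Sharp Constants}
\label{s:constants}

The frequencies of a large game are rarely known. This section finds the best guarantees that can be given without them.

\subsection{The Worst Antisymmetric Part}

For $P\ge0$ and $u>\sqrt P$ define
\[
\varphi(u,P)=4+2u+\frac{4(1+u)^2}{u^2-P},\qquad \Phi(P)=\min_{u>\sqrt P}\varphi(u,P).
\]
In terms of $\omega=(u^2-P)/2$, the function $\varphi$ is jointly continuous in $(\omega,P)$ and exceeds $2\sqrt{2\omega}+2/\omega$. Hence the minimum is attained and $\Phi$ is continuous.

Let $c_\star=\Phi(0)$. The minimizer is a double root of the cubic
\[
u^2\big(\varphi(u,0)-c_\star\big)=2u^3+(8-c_\star)u^2+8u+4,
\]
whose discriminant $16(c_\star^3-20c_\star^2+56c_\star-44)$ must therefore vanish. This equation has a single real root, $c_\star=16.8275\ldots$

\begin{lem}\label{l:square}
For every $P\ge0$ we have $\min_{0<x<y}\Psi(x,y,P)=\Phi(P)$.
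\end{lem}

\begin{proof}
Given $\omega>0$, let $u=\sqrt{P+2\omega}$ and $C=\varphi(u,P)=4+2u+2(1+u)^2/\omega$. Comparing coefficients shows that
\[
f_C(a)+2(1+u)h(a)=Q(a)^2,\qquad\text{where } Q(a)=a^2-(1+u)a-(u+\omega).
\]
Consequently $(x+y)\Delta_C(\omega)=Q(y)^2h(-x)-Q(-x)^2h(y)$. For $x<y$ and $\omega\in(0,ep)$ this is nonnegative, so $R(\omega)\ge C\ge\Phi(P)$. Minimizing over $\omega$ gives $\Psi\ge\Phi$.

Conversely, choose $\omega$ so that $C=\Phi(P)$, and let $-x<0<y$ be the roots of $Q$. Then $e=1+u$ and $p=u+\omega$, so $x<y$ and $\omega<ep$. Since $\Delta_C(\omega)=0$, we get $\Psi\le R(\omega)=\Phi(P)$.
\end{proof}

\begin{thm}[the optimal range given $\smin$ and $\smax$]\label{t:worst}
Let $0\le m<L$ and $\kappa=L-m$. The solutions $\lambda>0$ of
\begin{equation}\label{e:worst}
\lambda(m+L)<\Phi(\lambda^2mL)
\end{equation}
form a bounded interval $(0,\lambda_\star)$, with the following properties.
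\begin{enumerate}[i)]
\item If $0<\lambda<\lambda_\star$, then SGA converges locally, for small $\alpha$, to every stable fixed point with $m\bI\preceq\bS\preceq L\bI$.
\item If $\lambda\ge\lambda_\star$, there is a convex-concave zero-sum quadratic game on $\R^2\times\R^2$, with a stable fixed point, $\smin=m$ and $\smax=L$, on which SGA diverges for every $\alpha>0$ from almost every initial point.
\item We have
\[
\lambda_\star\ge\max\bigg\{\frac{c_\star}{\kappa},\ \frac{16\sqrt{mL}}{(\sqrt L-\sqrt m)^4}\bigg\}.
\]
If $m=0$ then $\lambda_\star=c_\star/\kappa$. As $L/m\to1$, we have $\lambda_\star\kappa^4/m^3\to256$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with two estimates on $\Phi$. First, write $r=\sqrt{u^2-P}\le u$ and $\varphi(u,P)=2u+N$, where $N\ge4+4(1+r)^2/r^2$. Then
\[
\varphi(u,P)^2-4P=4r^2+4uN+N^2\ge(2r+N)^2\ge\varphi(r,0)^2,
\]
and so
\begin{equation}\label{e:est1}
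\Phi(P)^2\ge c_\star^2+4P .
\end{equation}
Second, for $s,r>0$, the inequality $(s+r)^2\ge s(r+2s)/2$ gives
\[
\varphi(s+r,s^2)-2s=4+2r+\frac{4(1+s+r)^2}{r(r+2s)}>2r+\frac{2s}{r}\ge4\sqrt s .
\]
Taking $r=\sqrt s$ for an upper bound, we obtain
\begin{equation}\label{e:est2}
\Phi(s^2)>2s+4\sqrt s\ \text{ for all }s>0,\qquad \Phi(s^2)=2s+4\sqrt s+O(1)\ \text{ as }s\to\infty .
\end{equation}

By lemmas~\ref{l:interval} and~\ref{l:square}, the solution set of \eqref{e:worst} is the intersection of the intervals $(0,\Lambda(\bA;m,L))$ over all $\bA$. It is nonempty and open, as $\Phi$ is positive and continuous. It is bounded: this is clear if $m=0$, and otherwise follows from \eqref{e:est2} and $m+L>2\sqrt{mL}$. Hence it has the form $(0,\lambda_\star)$, with equality in \eqref{e:worst} at $\lambda_\star$.

The first statement now follows from theorem~\ref{t:converge}. For the second, choose $x<y$ with $\Psi(\lambda x,\lambda y,\lambda^2mL)=\Phi(\lambda^2mL)$ and apply theorem~\ref{t:diverge} with $\bB=\diag(x,y)$.

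For the third, $(m+L)^2=\kappa^2+4mL$ and \eqref{e:est1} show that $\lambda\kappa<c_\star$ implies \eqref{e:worst}. The two conditions coincide if $m=0$. If $m>0$, put $s=\lambda_\star\sqrt{mL}$. Equality in \eqref{e:worst} reads
\[
\lambda_\star(\sqrt L-\sqrt m)^2=\Phi(s^2)-2s>4\sqrt s .
\]
Squaring gives
\begin{equation}\label{e:256}
\lambda_\star>\frac{16\sqrt{mL}}{(\sqrt L-\sqrt m)^4}=\frac{16\sqrt{mL}\,(\sqrt L+\sqrt m)^4}{\kappa^4}\ge\frac{256\,m^3}{\kappa^4}.
\end{equation}
As $L/m\to1$, this forces $s\to\infty$. By \eqref{e:est2}, the ratio of the two sides of each inequality in \eqref{e:256} then tends to one.
\end{proof}

\subsection{Picking $\lambda$}

\begin{cor}\label{c:rules}
Let $\wt^*$ be a stable fixed point and $\lambda>0$. SGA converges locally to $\wt^*$ for small $\alpha$ under any one of the following conditions:
\begin{enumerate}[(a)]
\item $\lambda\kappa<c_\star$;
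\item $\lambda\kappa^4\le256\,\smin^3$;
\item $\lambda^5\smax\|\bA\|^4\le27$;
\item inequality \eqref{e:always} holds with $m=\smin$ and $L=\smax$.
\end{enumerate}
None of the constants $c_\star$, $256$ and $27$ can be increased. Condition (d) does not involve $\lambda$. It holds whenever $d\le3$, and in every two-player game in which one player has a single parameter.
\end{cor}

\begin{proof}
Condition (d) suffices by lemma~\ref{l:interval} and theorem~\ref{t:converge}, and it covers the case $\kappa=0$. In the two classes of games mentioned, $\bA$ has rank at most two. It then has at most one frequency, so \eqref{e:always} is vacuous. For $\kappa>0$, conditions (a) and (b) and their optimality follow from theorem~\ref{t:worst} and \eqref{e:256}.

For (c), take $m=0$ and $L=\smax$. We have $V\ge U\ge p$, and $x(y-x)^2\le4y^3/27$ for $0<x<y$. Thus
\[
\Psi(x,y,0)>\frac{4U}{e^2p^2}\ge\frac4{xy(y-x)^2}\ge\frac{27}{y^4}.
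\]
If $\bA$ has at least two frequencies, it follows that $\Gamma_\lambda>27/(\lambda\|\bA\|)^4\ge\lambda L$, and theorem~\ref{t:converge} applies. For optimality, apply theorem~\ref{t:diverge} with $\lambda=1$, frequencies $y/3$ and $y$, $m=0$ and $L=\Psi(y/3,y,0)$. As $y\to0$, both $U/p$ and $V/p$ tend to one, so $Ly^4\to27$.
\end{proof}

\begin{eg}[a well-conditioned symmetric part]
Suppose $\smin=1$ and $\smax=1.1$. The bound $4/\kappa$ allows $\lambda<40$. Condition (b) allows $\lambda\le2.56\times10^6$, whatever the antisymmetric part and the number of players.
\end{eg}

\begin{rem}
A large admissible $\lambda$ need not be fast, since $\alpha_0$ eventually shrinks as $\lambda$ grows. For a simple choice, take $\lambda=1/\|\Jac\|$, $m=\smin$ and $L=\smax$. Then $\Gamma_\lambda\ge c_\star>16$ and $\beta\ge7/12$. Theorem~\ref{t:converge} allows $\alpha=\lambda/11$ and gives
\[
\alpha\nu\ge\frac1{60}\max\bigg\{\frac{\smin}{\|\Jac\|},\frac{\gamma^2}{\|\Jac\|^2}\bigg\}.
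\]
This has the same order as the rate obtained for the extragradient method by \citet{azizian20}.
\end{rem}

\section{Discussion}

Three ingredients are needed for SGA to fail at a stable fixed point with small learning rates: two distinct speeds of rotation, a symmetric part that couples them, and a strong adjustment. The threshold $\Lambda$ says exactly how these trade off. Four parameters are necessary for failure, and two-player zero-sum games of that size already realize the worst case over all games.

The threshold is exact for the class of games that share $\bA$, $\smin$ and $\smax$. A particular game in the class may tolerate a larger $\lambda$, for instance when $\bS$ and $\bA$ commute. We do not claim that the constants in $\alpha_0$ and $\nu$ are optimal.

\paragraph{Beyond the fixed point.}
For losses that are not quadratic, our guarantees are local. Past $4/\kappa$, neither $\cH$ nor the distance to the equilibrium has to decrease, so the usual ways of estimating a basin of attraction are unavailable. It would be interesting to know how much of the larger range survives globally in nonlinear monotone games.

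\end{document}
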